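\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times,xspace,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\greedy}{\mathrm{Greedy}}
\newcommand{\setcover}{\textsc{Set Cover}\xspace}
\newcommand{\psc}{\textsc{Partial-SC}\xspace}
\newcommand{\partitionsc}{\textsc{Partition-SC}\xspace}
\newcommand{\msc}{\textsc{MP-Submod-SC}\xspace}
\newcommand{\ccf}{\textsc{CCF}\xspace}

\title{Short Proofs for Partial Set Cover and Its Generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Partial Set Cover (\psc) asks for a cheapest collection of sets that
  covers at least $k$ elements of a weighted set system. Suppose the
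  system belongs to a deletion-closed family on which the natural LP for
  \setcover can be rounded within a factor $\beta$. Chekuri, Quanrud and
  Zhang \cite{CQZ} proved that \psc then has an
  $\frac{e}{e-1}(\beta+1)$-approximation. They also gave approximations
  for two generalizations with many constraints, when each set affects
  at most $r$ of them.

  We prove their theorem on \psc from one counting inequality, with no
  use of maximum coverage. The same few lines give the better ratio
  $\beta+\ln\beta+O(1)$. We also give short, self-contained proofs for
  both generalizations. These need no continuous extension of a
  submodular function, no concentration inequality, and no Ellipsoid
  method.
\end{abstract}

\section{Introduction}

An instance of \setcover consists of a finite set $\cU$ and subsets
$S_1,\ldots,S_m$ with weights $w_i\ge 0$. One seeks a collection of
minimum weight whose union is $\cU$. The greedy algorithm achieves a
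logarithmic ratio \cite{Chv}, and in general one cannot expect better
\cite{Feige}. Structured instances are often easier. For Vertex Cover,
and for covering points by disks \cite{CGKS}, the natural LP can be
rounded within a constant factor. Call a family of instances
\emph{$\beta$-approximable} if it is closed under deleting elements and
sets, and a polynomial-time algorithm finds, for each of its members, a
cover of weight at most $\beta\ge1$ times the LP optimum.

\paragraph{Partial Set Cover (\psc):}
Here only $k$ elements have to be covered, and the algorithm may choose
which. Inamdar and Varadarajan \cite{IV1} gave a
$2(\beta+1)$-approximation for every $\beta$-approximable family. They
pass the elements that the LP covers heavily to the \setcover algorithm,
and treat the other elements by shifting LP mass between pairs of sets.
Chekuri, Quanrud and Zhang \cite{CQZ} replaced the second stage by the
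greedy algorithm and obtained the ratio
$\frac{e}{e-1}(\beta+1)$.\footnote{The statement in \cite{CQZ} reads
  $(1-1/e)(\beta+1)$. This is a misprint: the proof there gives
  $\frac{e}{e-1}(\beta+1)$, which is also how \cite{BCK} quotes it.}
This is the best ratio we know of in the literature.

\paragraph{Multiple submodular constraints:}
In \msc one set has to meet lower bounds on several monotone submodular
functions. Har-Peled and Jones \cite{HJ} add the truncated functions and
apply Wolsey's analysis of the greedy algorithm \cite{Wolsey}. When each
item is active in at most $r$ constraints, \cite{CQZ} meets a
$(1-1/e-\eps)$ fraction of every requirement at expected cost
$O(\frac1\eps\log r)\opt$, by rounding a multilinear relaxation.

\paragraph{Multiple coverage constraints:}
In \partitionsc several groups of elements each have their own partial
covering requirement. Bera et al.\ \cite{BGKR} studied it for Vertex
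Cover, and Inamdar and Varadarajan \cite{IV2} gave an
$O(\beta+\log r)$-approximation for $r$ groups. Both papers use the
knapsack-cover (KC) inequalities of Carr et al.\ \cite{CFLP}. In
\cite{CQZ} the same ratio is obtained with $r$ denoting only the
sparsity, for a problem \ccf that also includes covering integer
programs. The journal paper \cite{CIQVZ} collects results of \cite{IV2}
and \cite{CQZ}. More recently, Bajpai, Chekuri and Kulkarni \cite{BCK}
obtained the ratio $(1+\eps)\frac{e}{e-1}(\beta+1)$ for any fixed number
of constraints, using concentration of submodular functions.

\subsection{Motivation and contributions}

Our aim is to prove the results of \cite{CQZ} with as few tools as
possible. The main observation is elementary. Once the elements of
fractional coverage at least $\tau$ are covered, each further element
that we cover removes less than $\tau$ units of LP mass. So the original
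LP solution continues to certify that cheap progress is available, right
up to the moment when the requirement is met.

\begin{itemize}
\item For \psc, our main subject, this observation is the whole analysis
  (Section~\ref{sec:psc}). The algorithm is that of \cite{CQZ} with one
  small change. Their proof builds a rescaled fractional solution on
  the shallow elements, views it as a solution to a second LP, for
  budgeted maximum coverage, and applies a separate lemma that Greedy
  attains a $(1-1/e)$ fraction of the value of that LP. We need none of
  these steps. The ratio we obtain is smaller for every $\beta\ge1$, and
  equals $\beta+\ln\beta+O(1)$.
\item For \msc we use only the ordinary greedy algorithm, in place of
  continuous greedy and randomized rounding
  (Section~\ref{sec:bicriteria}). The idea is to weight each constraint
  by the cost of repairing it. The result is deterministic and meets a
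  $(1-\eps)$ fraction of every requirement at cost
  $O(1+\log(r/\eps))\opt$.
\item For \ccf the observation shows that it suffices to keep sampling
  sets from the LP solution and to buy those that are still relevant
  (Section~\ref{sec:ccf}). This removes the comparison of continuous
  extensions, the concentration bound, the case analysis on large sets,
  and the greedy repair phase of \cite{CQZ}. A perceptron iteration
  replaces the Ellipsoid method, whose removal was suggested as a
  question in \cite{CQZ}.
\end{itemize}

Apart from the assumed \setcover algorithm, the only outside algorithm we
use is one for solving linear programs of polynomial size.

\section{Background}
\label{sec:prelim}

All instances are assumed feasible, and $\opt$ is the weight of an optimum
solution. For $x\in\mathbb{R}_+^m$, the \emph{load} of an element $u$ is
$x(u)=\sum_{i:u\in S_i}x_i$. The natural relaxations of \setcover and
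\psc are
\begin{align*}
  \text{(SC-LP)}\quad &\min\{w\cdot x : x\ge0,\ x(u)\ge1 \text{ for all } u\in\cU\},\\
  \text{(PSC-LP)}\quad &\min\{w\cdot x : x\ge0,\
    0\le z_u\le\min\{1,x(u)\} \text{ for all } u\in\cU,\ \textstyle\sum_u z_u\ge k\}.
\end{align*}

\paragraph{Heavy elements:}
Given $x$ and a threshold $\tau\in(0,1)$, the elements of
$H=\{u: x(u)\ge\tau\}$ are \emph{heavy} and the rest are \emph{shallow}.
The following observation of \cite{IV1} is our only use of the hypothesis
on the family.

\begin{lemma}
  \label{lem:heavy}
  In a $\beta$-approximable family, a cover of $H$ of weight at most
  $\frac\beta\tau\,w\cdot x$ can be found in polynomial time.
\end{lemma}
\begin{proof}
  Delete the shallow elements. The resulting instance is in the family,
  and $x/\tau$ is feasible for its SC-LP.
\end{proof}

\section{Approximating \psc}
\label{sec:psc}

Assume $k\ge1$ and fix $\tau\in(0,1)$. The algorithm is as follows.

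\begin{enumerate}
\item Guess a set of largest weight in an optimum solution, and call it
  $S_1$. Delete all sets of weight more than $w_1$.
\item Find an optimum solution $(x,z)$ of PSC-LP with the added
  constraint $x_1=1$.
\item Cover the heavy elements $H$ by Lemma~\ref{lem:heavy}.
\item While fewer than $k$ elements are covered, add a set of smallest
  \emph{price}, that is, weight per newly covered element.
\end{enumerate}

Guessing means that we try all $m$ sets, skip those for which the LP is
infeasible, and return the cheapest result. For the right guess,
$w\cdot x\le\opt$. The guess goes back to \cite{BB,GKS}, Step~3 is from
\cite{IV1}, and Step~4 is from \cite{CQZ}. Our one change is to keep
$S_1$ in the LP instead of passing to a residual instance. Its share of
the LP cost will pay for the last greedy set. We add up the prices of the
other sets in the classical manner \cite{Chv,Wolsey}.

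\begin{lemma}
  \label{lem:main}
  Step~4 reaches $k$ covered elements at cost at most $\gamma\,w\cdot x$,
  where
  \[
    \gamma=\int_0^1\frac{\mathrm{d}s}{1-\tau s}=\frac1\tau\ln\frac1{1-\tau}\ \ge 1.
  \]
\end{lemma}
\begin{proof}
  Let $k'=k-|H|$ and $C=\sum_{i\ne1}w_ix_i$. Consider an iteration of
  Step~4. Let $E\supseteq H\supseteq S_1$ be the set of elements covered
  so far, and let $t=|E\setminus H|<k'$. We have $z_u\le1$ on $H$ and
  $z_u<\tau$ on $E\setminus H$, so
  \begin{equation}
    \label{eq:key}
    \sum_{i\ne1}x_i\,|S_i\setminus E|
    \;=\;\sum_{u\notin E}x(u)
    \;\ge\;k-\sum_{u\in E}z_u
    \;\ge\;k'-\tau t\;>\;0 .
  \end{equation}
  By averaging, some set has price at most $C/(k'-\tau t)$. Hence an
  iteration that raises $t$ to $t'<k'$ costs at most
  \[
    C\,\frac{t'-t}{k'-\tau t}\;\le\;C\int_t^{t'}\frac{\mathrm{d}s}{k'-\tau s}.
  \]
  All iterations before the last therefore cost at most
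  $C\int_0^{k'}\frac{\mathrm{d}s}{k'-\tau s}=\gamma C$ in total. The last
  costs at most $w_1\le\gamma w_1$, and $C+w_1=w\cdot x$.
\end{proof}

\begin{theorem}
  \label{thm:psc}
  On a $\beta$-approximable family, the algorithm returns a solution to
  weighted \psc of cost at most
  $\frac1\tau\bigl(\beta+\ln\frac1{1-\tau}\bigr)\opt$. For $\tau=1-1/e$
  this is $\frac{e}{e-1}(\beta+1)\opt$.
\end{theorem}
\begin{proof}
  Add the bounds of Lemmas~\ref{lem:heavy} and~\ref{lem:main} for the
  right guess.
\end{proof}

\begin{remark}
  As $\tau$ varies, $H$ takes at most $|\cU|+1$ values. Trying all of
  them achieves the bound for every real $\tau$ at once, in polynomial
  time. Let $\rho>1$ solve $\rho-\ln\rho=\beta+1$. The choice
  $\tau=1-1/\rho$ gives the ratio $(\beta+\ln\rho)/(1-1/\rho)=\rho$, and
  $\rho=\beta+\ln\beta+O(1)$. For $\beta\ge1$ we have $\rho>e$, so
  $\ln\rho<\rho/e$ and $\rho<\frac{e}{e-1}(\beta+1)$.
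\end{remark}

\section{A bicriteria approximation for \msc}
\label{sec:bicriteria}

We are given a ground set $N$ with non-negative weights, and value oracles
for monotone submodular functions $f_1,\ldots,f_h$ on $N$ with
$f_j(\emptyset)=0$. The task is to minimize $w(S)$ subject to
$f_j(S)\ge1$ for all $j$. The instance is \emph{$r$-sparse} if each
$i\in N$ has $f_j(\{i\})>0$ for at most $r$ indices $j$.

\begin{theorem}
  \label{thm:bicriteria}
  For $\eps\in(0,1)$, a deterministic polynomial-time algorithm finds, in
  any $r$-sparse instance, a set $S$ with $f_j(S)\ge1-\eps$ for all $j$
  and $w(S)\le(2+\ln r+2\ln\frac1\eps)\opt$.
\end{theorem}

The case $\eps=1/e$ already implies the bicriteria theorem of \cite{CQZ}.

Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let
$\delta\in(0,1)$. The procedure $\greedy(f,\delta)$ starts from
$S=\emptyset$ and adds an item of least weight per unit of marginal value
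until $f(S)\ge(1-\delta)f(N)$. Its analysis is standard \cite{Wolsey}.

\begin{lemma}
  \label{lem:greedy}
  If $f(O)=f(N)$, the output of $\greedy(f,\delta)$ has weight at most
  $(1+\ln\frac1\delta)\,w(O)$.
\end{lemma}
\begin{proof}
  The marginal values of the items of $O$ sum to at least the deficit
  $R=f(N)-f(S)$. So a step that lowers the deficit from $R$ to $R'$ costs
  at most $w(O)(R-R')/R$. Bound this by $w(O)$ for the last step, and by
  $w(O)\ln(R/R')$ for the others. The logarithms telescope to at most
  $\ln\frac1\delta$.
\end{proof}

Replace each $f_j$ by $\min\{1,f_j\}$, which is again monotone and
submodular. The algorithm has three steps.

\begin{enumerate}
\item For each $j$, let $T_j=\greedy(f_j,\eps)$ and $c_j=w(T_j)$.
\item Let $T=\greedy\bigl(\sum_j c_jf_j,\ \eps/r\bigr)$ and
  $J=\{j: f_j(T)<1-\eps\}$.
\item Output $S=T\cup\bigcup_{j\in J}T_j$.
\end{enumerate}

Adding truncated functions is as in \cite{HJ}. Repairing constraints one
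by one, and bounding $\sum_jc_j$ through sparsity, is as in \cite{CQZ}.
The new ingredient is the use of the $c_j$ as coefficients in Step~2.

\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
  Step~3 ensures $f_j(S)\ge1-\eps$ for all $j$. Let $O$ be an optimum
  solution. Lemma~\ref{lem:greedy} gives
  $w(T)\le(1+\ln\frac r\eps)\opt$. The sets
  $O_j=\{i\in O:f_j(\{i\})>0\}$ satisfy $f_j(O_j)=1$ by submodularity,
  and $\sum_jw(O_j)\le r\,\opt$ by sparsity. So the lemma also gives
  $\sum_jc_j\le(1+\ln\frac1\eps)\,r\,\opt$. By the stopping rule in
  Step~2,
  \[
    \eps\sum_{j\in J}c_j\;\le\;\sum_jc_j\bigl(1-f_j(T)\bigr)\;\le\;\frac\eps r\sum_jc_j .
  \]
  Thus the repairs cost at most $(1+\ln\frac1\eps)\opt$.
\end{proof}

\section{Sparse \partitionsc and coverage constraints}
\label{sec:ccf}

An instance of \ccf (Covering Coverage Functions) consists of a weighted
set system, a non-negative matrix $A$ with $h$ rows and one column per
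element, and requirements $b_1,\ldots,b_h>0$. Write
$a_j(E)=\sum_{u\in E}A_{j,u}$. A collection of sets with union $E$
\emph{satisfies} row $j$ if $a_j(E)\ge b_j$. We seek a cheapest collection
that satisfies all rows. \partitionsc is the case of a $\{0,1\}$ matrix.
The set $S_i$ \emph{influences} row $j$ if $a_j(S_i)>0$, and the instance
is \emph{$r$-sparse} if no set influences more than $r$ rows.

\begin{theorem}
  \label{thm:ccf}
  For $r$-sparse \ccf on a $\beta$-approximable family, a randomized
  polynomial-time algorithm always returns a feasible solution, and its
  expected cost is $O(\beta+\log r)\opt$.\footnote{The corresponding
    statement in \cite{CQZ} omits the $O(\cdot)$, which is present in the
    introduction and in the proof there.}
\end{theorem}

We use the KC inequalities in the form of \cite{BGKR,IV2,CQZ}. For
$H\subseteq\cU$ and a row $j$ with $a_j(H)<b_j$, define
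$p^{j,H}\in[0,1]^m$ by
\[
  p^{j,H}_i=\min\Bigl\{1,\ \frac{a_j(S_i\setminus H)}{b_j-a_j(H)}\Bigr\}.
\]
The indicator vector $x^*$ of a feasible solution satisfies
$p^{j,H}\cdot x^*\ge1$. Indeed, the fractions of the chosen sets sum to at
least $1$, and truncating each at $1$ preserves this.

Fix $\tau=1/4$. Call $x\in[0,1]^m$ \emph{good} if, for its own set $H$ of
heavy elements, $p^{j,H}\cdot x\ge1/2$ for every row with $a_j(H)<b_j$. We
first round a good vector, and then show how to find one.

\paragraph{Rounding a good vector:}
A \emph{draw} returns $S_i$ with probability $x_i/m$ for each $i$, and
returns the empty set with the remaining probability.

\begin{enumerate}
\item Cover $H$ by Lemma~\ref{lem:heavy}.
\item While some row is unsatisfied, perform a \emph{round}: make $16m$
  independent draws, and buy each drawn set that influences a row that
  was unsatisfied when the round began.
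\end{enumerate}

Sampling sets one at a time, and paying for a set only while it can still
help, is the method Young \cite{Young} used for weighted \setcover and
facility location. The proof below is a bounded-time form of the
Wald-type argument used there.

\begin{lemma}
  \label{lem:round}
  Whatever happened earlier, a row that is unsatisfied at the start of a
  round is satisfied at its end with probability at least $1/2$.
\end{lemma}
\begin{proof}
  Let $j$ be the row. Since $H$ is covered, $a_j(H)<b_j$. Put
  $a(X)=a_j(X\setminus H)/(b_j-a_j(H))$ for $X\subseteq\cU$, and
  $p=p^{j,H}$. Let $E$ be the union of the sets drawn so far in this
  round. The row is satisfied once $a(E)\ge1$.

  Give a draw of $S_i$ the \emph{credit} $\min\{1,a(S_i\setminus E)\}$ if
  $a(E)<1$ just before it, and no credit otherwise. The total credit is
  at most $2$: the draw that brings $a(E)$ to $1$ or more, if any, earns
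  at most $1$, and all other draws together earn less than $1$.

  While $a(E)<1$, the credit for $S_i$ is at least $p_i-a(S_i\cap E)$.
  Since $a$ is supported on elements of load below $1/4$, the expected
  credit of the next draw is at least
  \[
    \frac1m\sum_ix_i\bigl(p_i-a(S_i\cap E)\bigr)
    =\frac1m\Bigl(p\cdot x-\sum_{u\in E}a(\{u\})\,x(u)\Bigr)
    \ge\frac1m\Bigl(\frac12-\frac{a(E)}4\Bigr)\ge\frac1{4m}.
  \]
  Let $q$ be the probability that $a(E)<1$ at the end of the round.
  Before each draw, $a(E)<1$ holds with probability at least $q$. Hence
  $16m\cdot\frac{q}{4m}\le2$, and $q\le1/2$.
\end{proof}

\begin{lemma}
  \label{lem:cost}
  The expected cost of Step~2 is at most $16(\log_2r+3)\,w\cdot x$.
\end{lemma}
\begin{proof}
  The set $S_i$ can be bought in round $t+1$ only if a row it influences
  is unsatisfied after $t$ rounds. By Lemma~\ref{lem:round}, this has
  probability at most $\min\{1,r2^{-t}\}$. Given that it happens, $S_i$
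  is drawn in round $t+1$ with probability at most $16x_i$. Finally,
  $\sum_{t\ge0}\min\{1,r2^{-t}\}\le\lceil\log_2r\rceil+2$.
\end{proof}

\paragraph{Finding a good vector:}
Earlier work \cite{BGKR,IV2,CQZ} tests only the KC inequalities that the
current point calls for, and passes a violated one to the Ellipsoid
method. We make the same kind of test. The gap between $1/2$ and $1$ lets
us use the relaxation method of \cite{Agmon,MS}, in its perceptron form,
instead.

Let $W$ be the smallest number such that the sets of weight at most $W$
together are feasible. Then $W\le\opt\le mW$.

\begin{lemma}
  \label{lem:good}
  A good vector $x$ with $w\cdot x\le2\opt$ can be found in polynomial
  time.
\end{lemma}
\begin{proof}
  Try $B=W,2W,\ldots,mW$ in this order, and let
  $K=\{x\in[0,1]^m:w\cdot x\le B\}$. Start from $x=0$. If $x$ is good,
  return it. Otherwise pick $p=p^{j,H}$ with $p\cdot x<1/2$, replace $x$
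  by the point $x'$ of $K$ nearest to $x+\frac{p}{2m}$, and repeat. After
  $4m^2$ updates move on to the next $B$.

  Suppose $B\ge\opt$, so that $K$ contains the indicator vector $x^*$ of
  an optimum solution. Projection onto the convex set $K$ does not
  increase the Euclidean distance to $x^*$. Since $p\cdot(x^*-x)>1/2$ and
  $\|p\|^2\le m$,
  \[
    \|x'-x^*\|^2\le\|x-x^*\|^2-\frac{p\cdot(x^*-x)}{m}+\frac{\|p\|^2}{4m^2}
    <\|x-x^*\|^2-\frac1{4m}.
  \]
  The squared distance is initially at most $m$, so a good vector appears
  after fewer than $4m^2$ updates. We therefore stop with
  $B\le\opt+W\le2\opt$.

  The projection of a point $y$ onto $K$ is $y-\lambda w$ with its
  coordinates clipped to $[0,1]$, for the least $\lambda\ge0$ that meets
  the budget. It is found by sorting the breakpoints in $\lambda$. Once
  the clipping pattern is fixed, an update is an affine map whose
  rational coefficients have size polynomial in the input. Polynomially
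  many updates thus produce numbers of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccf}]
  Round the vector of Lemma~\ref{lem:good}. By Lemmas~\ref{lem:heavy}
  and~\ref{lem:cost}, the expected cost is at most
  $(8\beta+32\log_2r+96)\opt$. To bound the worst-case running time, stop
  after $\lceil\log_2(mh)\rceil$ rounds, and if a row is still
  unsatisfied, buy all sets of weight at most $W$. By
  Lemma~\ref{lem:round} this happens with probability at most $1/m$, so
  it adds at most $W\le\opt$ to the expected cost.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:psc} shows that, for large $\beta$, passing from \setcover
to \psc costs only a lower-order term. We do not know whether the ratio
$\beta+O(1)$ is achievable for every $\beta$-approximable family. The
constants in Section~\ref{sec:ccf} were chosen for convenience, and the
iteration in Lemma~\ref{lem:good} is simple but not fast. It would be
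interesting to know whether the multiplicative-weights algorithms for KC
inequalities in covering integer programs \cite{CFLP,CQ} can be adapted to
find a good vector in near-linear time.

\begin{thebibliography}{CIQVZ22}

\bibitem[Agm54]{Agmon}
Shmuel Agmon.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canadian Journal of Mathematics}, 6:382--392, 1954.

\bibitem[BB98]{BB}
Nader~H. Bshouty and Lynn Burroughs.
\newblock Massaging a linear programming solution to give a 2-approximation
  for a generalization of the vertex cover problem.
\newblock In {\em Proceedings of STACS}, 1998.

\bibitem[BCK25]{BCK}
Tanvi Bajpai, Chandra Chekuri, and Pooja Kulkarni.
\newblock Covering a few submodular constraints and applications.
\newblock In {\em Proceedings of APPROX/RANDOM}, 2025. arXiv:2507.09879.

\bibitem[BGKR14]{BGKR}
Suman~K. Bera, Shalmoli Gupta, Amit Kumar, and Sambuddha Roy.
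\newblock Approximation algorithms for the partition vertex cover problem.
\newblock {\em Theoretical Computer Science}, 555:2--8, 2014.

\bibitem[CFLP00]{CFLP}
Robert~D. Carr, Lisa Fleischer, Vitus~J. Leung, and Cynthia~A. Phillips.
\newblock Strengthening integrality gaps for capacitated network design and
  covering problems.
\newblock In {\em Proceedings of SODA}, pages 106--115, 2000.

\bibitem[CGKS12]{CGKS}
Timothy~M. Chan, Elyot Grant, Jochen K{\"o}nemann, and Malcolm Sharpe.
\newblock Weighted capacitated, priority, and geometric set cover via improved
  quasi-uniform sampling.
\newblock In {\em Proceedings of SODA}, pages 1576--1585, 2012.

\bibitem[Chv79]{Chv}
Va\v{s}ek Chv\'atal.
\newblock A greedy heuristic for the set-covering problem.
\newblock {\em Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem[CIQVZ22]{CIQVZ}
Chandra Chekuri, Tanmay Inamdar, Kent Quanrud, Kasturi Varadarajan, and Zhao
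  Zhang.
\newblock Algorithms for covering multiple submodular constraints and
  applications.
\newblock {\em Journal of Combinatorial Optimization}, 44(2):979--1010, 2022.

\bibitem[CQ19]{CQ}
Chandra Chekuri and Kent Quanrud.
\newblock On approximating (sparse) covering integer programs.
\newblock In {\em Proceedings of SODA}, pages 1596--1615, 2019.

\bibitem[CQZ19]{CQZ}
Chandra Chekuri, Kent Quanrud, and Zhao Zhang.
\newblock On approximating partial set cover and generalizations.
\newblock arXiv:1907.04413, 2019.

\bibitem[Fei98]{Feige}
Uriel Feige.
\newblock A threshold of $\ln n$ for approximating set cover.
\newblock {\em Journal of the ACM}, 45(4):634--652, 1998.

\bibitem[GKS04]{GKS}
Rajiv Gandhi, Samir Khuller, and Aravind Srinivasan.
\newblock Approximation algorithms for partial covering problems.
\newblock {\em Journal of Algorithms}, 53(1):55--84, 2004.

\bibitem[HJ18]{HJ}
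Sariel Har-Peled and Mitchell Jones.
\newblock Few cuts meet many point sets.
\newblock arXiv:1808.03260, 2018.

\bibitem[IV18a]{IV1}
Tanmay Inamdar and Kasturi Varadarajan.
\newblock On partial covering for geometric set systems.
\newblock In {\em Proceedings of SoCG}, pages 47:1--47:14, 2018.

\bibitem[IV18b]{IV2}
Tanmay Inamdar and Kasturi Varadarajan.
\newblock On the partition set cover problem.
\newblock arXiv:1809.06506, 2018.

\bibitem[MS54]{MS}
Theodore~S. Motzkin and Isaac~J. Schoenberg.
\newblock The relaxation method for linear inequalities.
\newblock {\em Canadian Journal of Mathematics}, 6:393--404, 1954.

\bibitem[Wol82]{Wolsey}
Laurence~A. Wolsey.
\newblock An analysis of the greedy algorithm for the submodular set covering
  problem.
\newblock {\em Combinatorica}, 2(4):385--393, 1982.

\bibitem[You00]{Young}
Neal~E. Young.
\newblock $K$-medians, facility location, and the Chernoff--Wald bound.
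\newblock In {\em Proceedings of SODA}, 2000. arXiv:cs/0205047.

\end{thebibliography}
\end{document}
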